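# Nazarov's Inequality for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nazarov's inequality bounds the Gaussian surface area of a convex set through the positions of its tangent hyperplanes. We prove such an inequality for every log-concave distribution. It involves only one-dimensional marginals, does not depend on the dimension, and has the optimal constant. We derive four consequences.

1. Every homogeneous convex cone has surface area at most $8$ under every isotropic log-concave distribution.
2. The maximum of an arbitrary log-concave random vector satisfies an anti-concentration bound that depends only on the marginals.
3. Two linear sorting functions on $k$ labels at angle distance $\theta$ disagree on the top $r$ positions with probability $O(kr\log(2k/r)\,\theta)$ under every isotropic log-concave distribution. This answers a question of Fotakis, Kalavasis, Kontonis and Tzamos.
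4. The supremum of the surface area of a convex set under an isotropic log-concave distribution on $\mathbb R^d$ lies between $d$ and $d+Ce^{-cd}$. It was previously known up to a constant factor.

## 1 Introduction

### 1.1 Background and Motivation

The surface area of a decision region measures how much probability mass is misclassified when its boundary moves slightly. For an intersection of $k$ halfspaces, treating the facets separately gives a bound that is linear in $k$. Under the Gaussian distribution one can do much better. Nazarov [Naz03] showed that every convex set $K$ containing the origin satisfies

$$\int_{\partial K}\frac{\phi_d(y)}{1+h(y)}\,dy\le 1, \tag{1}$$

where $\phi_d$ is the standard normal density and $h(y)$ is the distance from the origin to the tangent hyperplane at $y$. It follows that homogeneous convex cones have Gaussian surface area at most $1$, and that polyhedra with $k$ facets have Gaussian surface area $O(\sqrt{\log k})$. These bounds are basic tools in agnostic learning [KOS08], pseudorandomness [HKM12] and high-dimensional central limit theorems [CCK17].

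**Label Ranking.** Our starting point is the use of (1) by Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22]. A matrix $W\in\mathbb R^{k\times d}$ with distinct rows ranks $k$ labels by sorting the coordinates of $Wx$ in decreasing order. Write $\sigma_{1..r}(Wx)$ for the ordered list of the first $r$ labels, and set

$$d_{\rm angle}(W,W^\star)=\max_{i\ne j}\ \theta(W_i-W_j,\ W_i^\star-W_j^\star),$$

where $\theta(\cdot,\cdot)$ denotes the angle. For Gaussian $x$, they prove that the top-$r$ lists of $W$ and $W^\star$ differ with probability $\widetilde O(kr)\,d_{\rm angle}(W,W^\star)$. A union bound would give $k^2$ in place of $kr$. They ask whether their estimate extends to isotropic log-concave distributions. The missing ingredient is an analogue of (1).

**Surface Area and Overshoot.** Let $\mu$ be a log-concave probability measure on $\mathbb R^d$ with density $f$. We take $f$ continuous on the interior of the support and zero elsewhere. Let $K$ be a closed convex set with nonempty interior. Almost every $y\in\partial K$ has a unique outer unit normal $n(y)$. We write $h(y)=y\cdot n(y)$ and call $H_y=\{x:n(y)\cdot x\le h(y)\}$ the tangent halfspace at $y$.

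**Definition 1** (Surface Area). *The surface area of $K$ is $\Gamma_\mu(K)=\int_{\partial K}f(y)\,dy$.*

The Gaussian weight $1/(1+h)$ will be replaced by the following one-dimensional quantity.

**Definition 2** (Overshoot). *The overshoot of a halfspace $H$ is*

$$\rho(H)=\sup_{t>0}\ \frac{t}{\log\big(1/\Pr_{x\sim\mu}[\operatorname{dist}(x,H)>t]\big)}\ \in[0,\infty].$$

Equivalently, $\rho(H)$ is the least $\rho$ such that $\Pr[\operatorname{dist}(x,H)>t]\le e^{-t/\rho}$ for all $t>0$. Integrating over $t$ gives

$$\rho(H)\ge \mathbf E_{x\sim\mu}[\operatorname{dist}(x,H)]. \tag{2}$$

### 1.2 Our Results

Our main result assumes no symmetry, smoothness, product structure or normalization.

**Theorem 1** (Log-Concave Nazarov Inequality). *For every log-concave probability measure $\mu$ on $\mathbb R^d$ with density $f$, and every closed convex set $K$ with nonempty interior,*

$$\int_{\partial K} f(y)\,\rho(H_y)\,dy\ \le\ 1-\mu(K).$$

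Equality holds for the standard exponential distribution and $K=(-\infty,h]$ with $h>0$. For the Gaussian and $h(y)\ge0$, taking $t=1+h(y)$ in Definition 2 gives $\rho(H_y)=\Omega(1/(1+h(y)))$. So Theorem 1 recovers (1) up to a constant.

**Cones.** The first consequence is a bound for cones that depends on neither the dimension nor the number of facets.

**Theorem 2** (Surface Area of Cones). *Let $\mu$ be isotropic and log-concave. Every closed convex cone $K$ with apex at the origin and nonempty interior satisfies $\Gamma_\mu(K)\le 8$.*

**Anti-Concentration of Maxima.** In statistics, Nazarov's inequality is used as a bound on the density of the maximum of a Gaussian vector. We obtain such a bound for all log-concave vectors, including degenerate ones.

**Theorem 3** (Anti-Concentration). *Let $(Y_1,\dots,Y_k)$ be a log-concave random vector with non-constant coordinates. Then $M=\max_iY_i$ has a density $p$, and the following hold for almost every $t$.*

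1. *With $\rho_i(t)=\sup_{v>0}v/\log(1/\Pr[Y_i>t+v])$, we have $p(t)\,\min_i\rho_i(t)\le\Pr[M>t]$.*
2. *Let $k\ge2$, define $Q_i(q)$ by $\Pr[Y_i>Q_i(q)]=q$, and let $\Delta=\min_i\big(Q_i(k^{-2})-Q_i(k^{-1})\big)$. Then $p(t)\le 4\log(k)/\Delta$.*

For standard exponential marginals, Item 1 gives $p\le1$ for every $k$. For marginal densities proportional to $e^{-|t|^\alpha}$ with $\alpha\ge1$, Item 2 gives $p=O_\alpha(\log^{1-1/\alpha}k)$, which is the order attained by independent coordinates. For an arbitrary common marginal, Item 2 is within a factor $O(\log k)$ of the independent case (Remark 1).

**Top-$r$ Disagreement.** The question of [FKKT22] has a positive answer.

**Theorem 4** (Top-$r$ Disagreement). *Let $\mu$ be isotropic and log-concave, let $r\in[k]$, and let $W,W^\star\in\mathbb R^{k\times d}$ each have distinct rows. Then*

$$\Pr_{x\sim\mu}[\sigma_{1..r}(Wx)\ne\sigma_{1..r}(W^\star x)]\le C\,kr\log(2k/r)\ d_{\rm angle}(W,W^\star).$$

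Their top-$r$ learning guarantee therefore holds for all isotropic log-concave feature distributions (Corollary 1).

**Maximal Surface Area.** Let $\Gamma_d$ be the supremum of $\Gamma_\mu(K)$ over all isotropic log-concave $\mu$ on $\mathbb R^d$ and all convex $K$. The bound $O(d^2)$ of [Liv21] was recently improved to $O(d^{3/2})$ [BGHT26] and then to $O(d)$ [EGT26]. We determine $\Gamma_d$ up to an exponentially small additive error.

**Theorem 5** (Maximal Surface Area). *There are universal constants $c,C>0$ such that, for all $d$,*

$$d\le\Gamma_d\le d+Ce^{-cd}.$$

### 1.3 Our Techniques

**From Prisms to Balanced Cells.** Nazarov attaches to each facet the prism that extends along its outer normal. The prisms are disjoint, and the Gaussian mass of each is an explicit multiple of the area of its base. For other log-concave measures a prism may carry very little mass. In the isotropic cube, a typical point leaves the support after moving a distance $O(1/\sqrt d)$ in the diagonal direction.

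We keep the idea of charging facets to disjoint regions, but adapt the regions to the measure. We give each facet a weight, and assign each exterior point to the constraint with the largest weighted violation. For any choice of weights, this splits the exterior into convex cells, each having its facet as a base. We choose the weights so that the mass of every cell is proportional to the area of its base.

Log-concavity then forces the mass of all cells to decay, away from their bases, at a common exponential rate. This rate is large when the surface area is large. Now consider the facet of largest weight. A point that violates this constraint by $t$ violates the constraint of its own cell by at least $t$. So the common decay rate also applies to a *one-dimensional marginal* of $\mu$, where the overshoot limits it.

**Applications.** Theorems 2 and 3 reduce to one-dimensional estimates. For Theorem 4 we treat $r=1$ by anti-concentration, and pass to general $r$ by the sampling method of Clarkson and Shor [CS89]. For Theorem 5 we follow Nazarov in handling distant tangent hyperplanes by dilation. Dilation gives a bound close to $d\,\mu(K)$. The resulting slack, of order $d(1-\mu(K))$, pays for the remaining part of the boundary, because the right-hand side of Theorem 1 is $1-\mu(K)$.

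### 1.4 Related Work

**Surface Area.** The maximal Gaussian surface area of a convex set is $\Theta(d^{1/4})$ [Bal93, Naz03]. Livshyts [Liv15] bounded the surface area of polytopes under rotation-invariant log-concave measures. For general isotropic log-concave measures, the bounds of [Liv21, BGHT26, EGT26] grow with the dimension. To our knowledge, the best previous bound for a cone with $k$ facets was $O(\min\{k,d\})$. The work [BGHT26] also gives the sharp bound $d\sqrt{d/(d+2)}$ for uniform measures on convex bodies, and the bound $2d$ for product measures. Our dilation step is a form of the estimate in its Remark 4.5.

**Anti-Concentration.** The Gaussian case is developed in [CCK15, CCK17]. Cattaneo, Masini and Underwood [CMU25] show that, without an assumption on the dependence, the density of the maximum can be of order $k$ even for Gaussian marginals. They obtain sharp bounds for identically distributed coordinates whose copula has a convex diagonal section. Theorem 3 instead assumes joint log-concavity, and allows different marginals.

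**Partitions with Prescribed Masses.** Finding cell weights by minimizing a convex potential is the standard dual method of semi-discrete optimal transport [AHA98]. Our Lemma 1 is an instance of it, with a cost that may be infinite. The new step is to prescribe the masses through the facet areas and then read off a marginal tail bound from the largest weight.

## 2 Notation and Preliminaries

**General Notation.** Logarithms are natural, and $c,C,C_1,\dots$ denote positive universal constants. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, and set $0\cdot\infty=0$. Integrals over hypersurfaces are with respect to $(d-1)$-dimensional Hausdorff measure. A convex body is a compact convex set with nonempty interior. A distribution is isotropic if it has mean zero and identity covariance.

**Log-Concave Distributions.** We use the following published facts.

**Fact 1** ([Pré73]). *If $\mu$ is log-concave, $A$ and $B$ are convex, and $s\in(0,1)$, then $\mu((1-s)A+sB)\ge\mu(A)^{1-s}\mu(B)^s$. Affine images and convolutions preserve log-concavity. On the line, the distribution function and the tail function of a log-concave law are log-concave.*

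**Fact 2** ([LV07, KLT09]). *An isotropic log-concave real random variable $X$ has density at most $1$ and satisfies $\Pr[|X|>t]\le e^{1-t}$. An isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c\|z\|_2}$ at every point $z$.*

The density bound gives $\Pr[|X|>t]\ge1-2t$, and hence

$$\mathbf E[X_+]=\tfrac12\mathbf E|X|\ge\tfrac18. \tag{3}$$

**Fact 3** ([FMW16]). *If $x$ has a log-concave density $e^{-\psi}$ on $\mathbb R^d$ and $0<\beta<1$, then*

$$\mathbf E\exp\big(\beta(\psi(x)-\mathbf E\psi(x))\big)\le\big(e^{-\beta}/(1-\beta)\big)^d.$$

**Fact 4** (Continuity of Support Measures [Sch14, Section 4.2]). *For a convex body $K$, let $\Theta_K$ be the image of the surface measure of $\partial K$ under $y\mapsto(y,n(y))$. If convex bodies $K_m$ converge to $K$ in Hausdorff distance, then $\Theta_{K_m}\to\Theta_K$ weakly.*

## 3 The Surface Area Inequality: Theorem 1

We prove the inequality for polytopes and then pass to the limit.

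### 3.1 Polytopes

Let $P$ be a polytope with nonempty interior. Denote its facets by $F_i$ and the corresponding halfspaces by $H_i=\{x:u_i\cdot x\le h_i\}$, where $\|u_i\|_2=1$. Put $a_i=\int_{F_i}f$ and $I=\{i:a_i>0\}$. We must show that

$$\sum_{i\in I}a_i\,\rho(H_i)\le1-\mu(P), \tag{4}$$

and we may assume $I\ne\emptyset$.

For $i\in I$, the hyperplane $\partial H_i$ meets the interior of the support. Hence $\mu(H_i^c)>0$ and $\rho(H_i)>0$. Fix real numbers $0<s_i<\rho(H_i)$, and define

$$\ell_i(x)=\frac{u_i\cdot x-h_i}{s_i},\qquad b_i=a_is_i.$$

It suffices to prove $\sum_{i\in I}b_i\le1-\mu(P)$, since we can then let $s_i\uparrow\rho(H_i)$.

**Step 1: Selecting the Facets.** For $T\subseteq I$, let $U_T=\bigcup_{i\in T}\{\ell_i>0\}$. Set

$$\lambda=\max_{\emptyset\ne T\subseteq I}\ \frac{\sum_{i\in T}b_i}{\mu(U_T)}.$$

Since $U_I$ is disjoint from $P$, we have $\sum_{i\in I}b_i\le\lambda(1-\mu(P))$. Our goal is therefore to show $\lambda\le1$.

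Let $S$ be a maximizer that is minimal under inclusion. Put $m_i=b_i/\lambda$ and $m(T)=\sum_{i\in T}m_i$. Then

$$m(S)=\mu(U_S),\qquad m(T)<\mu(U_T)\quad\text{for all }\emptyset\ne T\subsetneq S. \tag{5}$$

**Step 2: Balancing the Cells.** Given positive weights $(\alpha_i)_{i\in S}$, define the cells

$$A_i=\{x:\ \ell_i(x)>0\ \text{ and }\ \alpha_i\ell_i(x)\ge\alpha_j\ell_j(x)\text{ for all }j\in S\},\qquad i\in S.$$

They are convex and their union is $U_S$. For $i\neq j$, the affine function $\alpha_i\ell_i-\alpha_j\ell_j$ is not identically zero, because $H_i\ne H_j$. So distinct cells intersect in a null set.

**Lemma 1** (Balanced Cells). *There are positive weights such that $\mu(A_i)=m_i$ for every $i\in S$.*

*Proof.* For $z\in\mathbb R^S$ and $x\in U_S$, let

$$\varphi(z,x)=\max_{i\in S:\ \ell_i(x)>0}\big(z_i+\log\ell_i(x)\big),\qquad 
\Phi(z)=\int_{U_S}\big(\varphi(z,x)-\varphi(0,x)\big)\,d\mu(x)-\sum_{i\in S}m_iz_i.$$

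The integrand is convex and $1$-Lipschitz in $z$ for the maximum norm, and it vanishes at $z=0$. So $\Phi$ is finite and convex, and $\Phi(0)=0$. By the equality in (5), adding the same constant to all coordinates of $z$ does not change $\Phi$.

For fixed $z$, the maximizing index is unique for almost every $x$. Dominated convergence gives

$$\partial_i\Phi(z)=\mu(A_i)-m_i,$$

where the cells are formed with the weights $\alpha_i=e^{z_i}$. It remains to show that $\Phi$ attains its minimum.

Let $z\neq0$ satisfy $\min_iz_i=0$, and write $T_v=\{i\in S:z_i>v\}$. Dominated convergence gives

$$\lim_{t\to\infty}\frac{\Phi(tz)}t=\int_{U_S}\max_{i\in S:\ \ell_i(x)>0}z_i\ d\mu(x)-\sum_{i\in S}m_iz_i=\int_0^{\max_i z_i}\big(\mu(U_{T_v})-m(T_v)\big)\,dv.$$

For $0<v<\max_iz_i$, the set $T_v$ is a nonempty proper subset of $S$. So the limit is positive by (5). By invariance under adding constants, $\Phi(tz)\to\infty$ for every non-constant $z$.

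The closed convex set $\{z:\sum_iz_i=0,\ \Phi(z)\le0\}$ thus contains the origin but no ray from it, and so it is compact. A minimizer of $\Phi$ on this set is a global minimizer, and all partial derivatives vanish there. $\square$

From now on we use the weights of Lemma 1.

**Step 3: A Common Decay Rate.** The ratio $b_i/m_i$ equals $\lambda$ for every cell. Log-concavity turns this into a tail bound.

**Lemma 2** (Cell Decay). *For every $i\in S$ and $t>0$, we have $\mu(A_i\cap\{\ell_i>t\})\le m_ie^{-\lambda t}$.*

*Proof.* Let $G(t)=\mu(A_i\cap\{\ell_i>t\})$, so that $G(0)=m_i$. Slicing parallel to $F_i$ gives

$$\frac{G(0)-G(\epsilon)}{\epsilon}=s_i\int_0^1\int_{\partial H_i}(f\,\mathbf 1_{A_i})(y+\epsilon vs_iu_i)\,dy\,dv.$$

Let $y$ lie in the relative interior of $F_i$. Then $\ell_j(y)<0$ for all $j\ne i$. Hence, for $v\in(0,1)$ and all small $\epsilon>0$, the point $y+\epsilon vs_iu_i$ violates only the $i$-th constraint, and so it belongs to $A_i$. Since $f$ is lower semicontinuous, Fatou's lemma yields

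$$\liminf_{\epsilon\downarrow0}\frac{G(0)-G(\epsilon)}\epsilon\ge s_ia_i=\lambda m_i. \tag{6}$$

The set $A_i$ is convex and $\ell_i$ is affine, so Fact 1 shows that $G$ is log-concave on $[0,\infty)$. For $0<\epsilon<t$, this gives

$$G(t)\le G(0)\,\big(G(\epsilon)/G(0)\big)^{t/\epsilon}.$$

By (6), $G(\epsilon)/G(0)\le1-\lambda\epsilon+o(\epsilon)$. Letting $\epsilon\downarrow0$ proves the lemma. $\square$

**Step 4: The Facet of Largest Weight.** Choose $i^\star\in S$ with the largest weight. Suppose that $\ell_{i^\star}(x)>t>0$. Then $x$ lies in some cell $A_j$, and

$$\ell_j(x)\ge\frac{\alpha_{i^\star}}{\alpha_j}\,\ell_{i^\star}(x)>t.$$

Lemma 2 and (5) therefore give

$$\mu(\ell_{i^\star}>t)\le\sum_{j\in S}\mu(A_j\cap\{\ell_j>t\})\le m(S)\,e^{-\lambda t}\le e^{-\lambda t}.$$

Equivalently, $\Pr[\operatorname{dist}(x,H_{i^\star})>t]\le e^{-\lambda t/s_{i^\star}}$ for all $t>0$. By Definition 2, $\rho(H_{i^\star})\le s_{i^\star}/\lambda$. We chose $s_{i^\star}<\rho(H_{i^\star})$, so $\lambda<1$. This proves (4).

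### 3.2 General Convex Sets

For a point $y$ and a unit vector $u$, let

$$g(y,u)=f(y)\,\rho(\{x:u\cdot x\le u\cdot y\}).$$

Since $\mu$ has a density, the ratio in Definition 2 is, for each fixed $t$, a continuous $[0,\infty]$-valued function of the halfspace. So $\rho$ is lower semicontinuous. Thus $g$ is a product of nonnegative lower semicontinuous functions, and is itself lower semicontinuous.

Let $K$ be a convex body, and take polytopes $P_m\to K$ in Hausdorff distance. Since $\mu(\partial K)=0$, we have $\mu(P_m)\to\mu(K)$. Fact 4 and (4) give

$$\int g\,d\Theta_K\le\liminf_m\int g\,d\Theta_{P_m}\le1-\mu(K).$$

If $K$ is unbounded, apply this to its intersection with the ball of radius $R$. Discard the spherical part of the boundary and let $R\to\infty$. This completes the proof of Theorem 1. $\square$

## 4 Cones and Maxima: Theorems 2 and 3

*Proof of Theorem 2.* Every tangent halfspace of $K$ has the form $H=\{x:u\cdot x\le0\}$ with $u$ a unit vector. By (2) and (3), $\rho(H)\ge\mathbf E[(u\cdot x)_+]\ge1/8$. Theorem 1 gives $\Gamma_\mu(K)/8\le1$. $\square$

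*Proof of Theorem 3.* Pass to the affine hull of the support. We may then write $Y_i=w_i\cdot x+c_i$, where $w_i\ne0$ and $x$ has a log-concave density $f$. Keep only one copy of each repeated affine function, without changing the parameters $k$ and $\Delta$.

The regions $\{Y_i=M\}$ now overlap in null sets. Slicing each of them along the level sets of $Y_i$ shows that $M$ has the density $p=\sum_ip_i$, where

$$p_i(t)=\frac1{\|w_i\|_2}\int_{\{Y_i=M=t\}}f.$$

Also $p_i\le f_i$ almost everywhere, where $f_i$ is the density of $Y_i$.

For all but finitely many $t$, the hyperplanes $\{Y_i=t\}$ are distinct and the polyhedron $\{M\le t\}$ is either empty or has nonempty interior. The halfspace $\{Y_i\le t\}$ has overshoot $\rho_i(t)/\|w_i\|_2$. Theorem 1 therefore gives

$$\sum_ip_i(t)\,\rho_i(t)\le\Pr[M>t], \tag{7}$$

which implies Item 1.

For Item 2, put $t_i=Q_i(1/k)$, so that $\Pr[Y_i>t_i+\Delta]\ge k^{-2}$. We split the indices into two groups.

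If $t\le t_i$, then taking $v=\Delta$ gives $\rho_i(t)\ge\Delta/(2\log k)$. By (7), these indices contribute at most $2\log(k)/\Delta$ to $p(t)$.

Suppose instead that $t>t_i$. The logarithm of the tail of $Y_i$ is concave and has slope $-kf_i(t_i)$ at $t_i$. Hence

$$k^{-2}\le\Pr[Y_i>t_i+\Delta]\le k^{-1}e^{-kf_i(t_i)\Delta},$$

and so $f_i(t_i)\le\log(k)/(k\Delta)$. The distribution function of $Y_i$ is also log-concave, so $f_i(t)/\Pr[Y_i\le t]$ is nonincreasing. Therefore

$$f_i(t)\le\frac{f_i(t_i)}{1-1/k}\le2f_i(t_i)\qquad\text{for }t>t_i. \tag{8}$$

There are at most $k$ such indices, so together they also contribute at most $2\log(k)/\Delta$. $\square$

**Remark 1.** Suppose that all marginals are equal. Integrating (8) over $[t_1,t_1+\Delta]$ gives $k^{-1}-k^{-2}\le2\Delta f_1(t_1)$. The maximum of $k$ independent copies of $Y_1$ therefore has density $kf_1(t_1)(1-1/k)^{k-1}\ge1/(4e\Delta)$ at $t_1$. So log-concave dependence can raise the peak density of the maximum by at most a factor $O(\log k)$ over independence.

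The next section uses the following special case.

**Lemma 3.** *Let $x$ be isotropic and log-concave, and let $u_1,\dots,u_m$ be unit vectors. Then $\Pr[\,|\min_iu_i\cdot x|\le b\,]\le32b$ for every $b>0$.*

*Proof.* We may assume $b\le1/16$. Apply Theorem 3 to $Y_i=-u_i\cdot x$. For $t\le1/16$, (2) and (3) give $\rho_i(t)\ge\mathbf E[(Y_i-t)_+]\ge1/16$. So $p\le16$ almost everywhere on $[-b,b]$. $\square$

## 5 Top-$r$ Disagreement: Theorem 4

Throughout this section, $x$ is isotropic and log-concave. We begin with the analogue of the cone lemma of [FKKT22]. The wedge estimate in its proof is due to Balcan and Long [BL13].

**Lemma 4** (Perturbing a Cone). *Let $u_i,v_i$, for $i\in[m]$, be unit vectors with $\theta(u_i,v_i)\le\theta$. The probability that $x$ lies in exactly one of the cones $\{\min_iu_i\cdot x\ge0\}$ and $\{\min_iv_i\cdot x\ge0\}$ is at most $C\theta\log(2m)$.*

*Proof.* We may assume $0<\theta\le1/2$, and we ignore the null set on which some inner product vanishes. Let $b=C_2\theta\log(2m)$, with $C_2$ a large constant.

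Suppose that $x$ lies in exactly one of the cones. Then there is an index $i$ such that $u_i\cdot x$ and $v_i\cdot x$ have opposite signs and $|u_i\cdot x|\ge|\min_ju_j\cdot x|$. Indeed, if $x$ lies in the first cone, take any $i$ with $v_i\cdot x<0$. Otherwise, take $i$ minimizing $u_i\cdot x$.

By Lemma 3, the probability in question is at most $32b+\sum_i\Pr[E_i]$, where

$$E_i=\{(u_i\cdot x)(v_i\cdot x)<0,\ |u_i\cdot x|>b\}.$$

If $u_i=v_i$, this event is empty. Otherwise, write $v_i=\cos(\gamma)u_i+\sin(\gamma)w$, where $w\perp u_i$ is a unit vector and $0<\gamma\le\theta$. On $E_i$ we have

$$b<|u_i\cdot x|\le\tan(\gamma)\,|w\cdot x|\le2\theta\,|w\cdot x|.$$

The pair $(u_i\cdot x,\,w\cdot x)$ is isotropic and log-concave. By Fact 2,

$$\Pr[E_i]\le\int_{|z|\ge b/(2\theta)}4\theta|z|\cdot Ce^{-c|z|}\,dz\le C'\theta\,e^{-cb/(4\theta)}\le C'\theta/m$$

when $C_2\ge4/c$. Summing over $i$ proves the lemma. $\square$

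*Proof of Theorem 4.* Let $\theta=d_{\rm angle}(W,W^\star)$. We ignore ties between scores, which have probability zero.

**Step 1: The Top Label.** For $R\subseteq[k]$, let $B(R)$ be the event that $W$ and $W^\star$ rank different labels first among those in $R$. This event is empty if $|R|\le1$. Label $i$ is first under $W$ exactly on the cone

$$\{x:(W_i-W_j)\cdot x\ge0\text{ for all }j\in R\setminus\{i\}\},$$

and similarly for $W^\star$. Applying Lemma 4 for each $i\in R$ gives

$$\Pr_x[B(R)]\le C\theta\,|R|\log(2|R|), \tag{9}$$

where the right-hand side is read as zero for $R=\emptyset$.

**Step 2: Sampling the Labels.** Include each label in $R$ independently with probability $1/r$. Fix an $x$ at which the two top-$r$ lists differ. Let $i\ne j$ be their entries at the first position where they differ. The lists share a prefix of at most $r-1$ labels before this position, and the prefix contains neither $i$ nor $j$.

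If $R$ contains $i$ and $j$ and avoids the prefix, then $x\in B(R)$. This happens with probability at least $r^{-2}(1-1/r)^{r-1}\ge1/(er^2)$, where $0^0=1$. Averaging (9) over $R$ gives

$$\Pr_x[\sigma_{1..r}(Wx)\ne\sigma_{1..r}(W^\star x)]\le er^2\,C\theta\ \mathbf E\big[|R|\log(2|R|)\big].$$

Let $N$ be binomial with parameters $k-1$ and $1/r$. By Jensen's inequality,

$$\mathbf E\big[|R|\log(2|R|)\big]=\frac kr\,\mathbf E[\log(2+2N)]\le\frac kr\log\Big(2+\frac{2k}r\Big)\le\frac{2k}r\log\frac{2k}r.$$

This proves the theorem. $\square$

**Learning with Bounded Noise.** In the model of [FKKT22], the learner sees pairs $(x,\pi)$. Conditionally on $x$, the ranking $\pi$ reverses each pair of labels, relative to the order of $W^\star x$, with probability at most $\eta<1/2$. For isotropic log-concave $x$, their polynomial-time algorithm uses $\widetilde O\big(d\log(k/\delta)/(\theta(1-2\eta)^6)\big)$ samples and returns $W$ with $d_{\rm angle}(W,W^\star)\le\theta$, with probability at least $1-\delta$ [FKKT22, Claim 1, Theorem 4 and Remark 2]. Choosing $\theta=\epsilon/(Ckr\log(2k/r))$ gives the following.

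**Corollary 1.** *Under bounded noise and any isotropic log-concave feature distribution, linear sorting functions can be properly learned to top-$r$ disagreement $\epsilon$, with probability at least $1-\delta$, in polynomial time from $\widetilde O\big(dkr\log(1/\delta)/(\epsilon(1-2\eta)^6)\big)$ samples.*

## 6 Maximal Surface Area: Theorem 5

We first show that a halfspace with offset below $1$ has substantial overshoot. The threshold $1$ produces the leading constant in Theorem 5.

**Lemma 5** (Overshoot below Offset One). *Let $\mu$ be isotropic and log-concave, let $u$ be a unit vector, and let $H=\{x:u\cdot x\le1-\tau\}$ with $\tau>0$. Then $\tau\le C_1\log(e+1/\tau)\,\rho(H)$.*

*Proof.* Let $X=u\cdot x$. We claim that

$$\Pr[X>1-s]\ge cs^2\qquad\text{for }0<s\le1. \tag{10}$$

Put $m=1-s$, $Z=m-X$ and $p=\Pr[Z<0]$. The tail $T(v)=\Pr[Z>v]$ is log-concave, so $T(0)\,T(v+v')\le T(v)\,T(v')$ for $v,v'\ge0$. Integrating over $v$ and $v'$ gives

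$$(1-p)\,\mathbf E[Z_+^2]\le2\,(\mathbf E[Z_+])^2.$$

By Fact 2, $\mathbf E[Z^4]\le C$. The Cauchy–Schwarz inequality then bounds both $\mathbf E[Z_-]$ and $\mathbf E[Z_-^2]$ by $C\sqrt p$. Substituting

$$\mathbf E[Z_+]=m+\mathbf E[Z_-],\qquad \mathbf E[Z_+^2]=1+m^2-\mathbf E[Z_-^2],$$

we obtain $1+m^2\le2m^2+C'\sqrt p$. Since $1-m^2\ge s$, this proves (10).

If $\tau\le2$, take $t=\tau/2$ in Definition 2 and $s=\tau/2$ in (10). This gives $\rho(H)\ge(\tau/2)/\log(4/(c\tau^2))$. If $\tau>2$, then (2) gives $\rho(H)\ge\mathbf E[X-(1-\tau)]=\tau-1\ge\tau/2$. The lemma follows in both cases. $\square$

*Proof of Theorem 5.* For the lower bound, let $x_1+1,\dots,x_d+1$ be independent standard exponential variables. This distribution is isotropic and log-concave. The set $\{x:x_i\ge-1+\epsilon\text{ for all }i\}$ has surface area $de^{-d\epsilon}$, which tends to $d$ as $\epsilon\downarrow0$. We now prove the upper bound.

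**Step 1: Reductions.** By intersecting with large balls, we may assume that $K$ is a convex body. Let $\mu_\epsilon$ be the law of $\sqrt{1-\epsilon}\,x+\sqrt\epsilon\,g$, where $x\sim\mu$ and $g$ is an independent standard Gaussian. It is isotropic and log-concave. Its density is smooth and positive, and converges to $f$ at every interior point of the support of $\mu$. Fatou's lemma gives $\Gamma_\mu(K)\le\liminf_{\epsilon\downarrow0}\Gamma_{\mu_\epsilon}(K)$.

We may therefore assume that $f=e^{-\psi}$, with $\psi$ smooth and convex on $\mathbb R^d$. Write $q=1-\mu(K)$.

**Step 2: Dilation.** Let $Z=\psi(x)-\mathbf E\psi(x)$. Since $\mu$ is centered, Jensen's inequality gives $\psi(0)\le\mathbf E\psi(x)$. Convexity then gives $x\cdot\nabla\psi(x)\ge\psi(x)-\psi(0)\ge Z$. Apply the divergence theorem to the vector field $xf(x)$ and use $\mathbf EZ=0$:

$$\int_{\partial K}h(y)f(y)\,dy=\int_K\big(d-x\cdot\nabla\psi(x)\big)\,d\mu\le d(1-q)-\int_KZ\,d\mu=d(1-q)+\int_{K^c}Z\,d\mu.$$

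The last integral is at most $qd/2+\mathbf E[(Z-d/2)_+]$. By the inequality $z_+\le4e^{z/4}$ and Fact 3 with $\beta=1/4$,

$$\mathbf E[(Z-d/2)_+]\le4\big(\tfrac43e^{-3/8}\big)^d\le4e^{-d/12}.$$

Hence

$$\int_{\partial K}h(y)f(y)\,dy\le d-\frac{qd}2+4e^{-d/12}. \tag{11}$$

**Step 3: Combining the Two Bounds.** Fix $\tau\in(0,1)$. At almost every $y\in\partial K$,

$$1-\tau\le h(y)+C_1\log(e+1/\tau)\,\rho(H_y).$$

This is immediate if $1-h(y)\le\tau$. Otherwise it follows from Lemma 5 applied with $1-h(y)$ in place of $\tau$. Integrate against $f$, and use (11) and Theorem 1:

$$(1-\tau)\,\Gamma_\mu(K)\le d+4e^{-d/12}+q\Big(C_1\log(e+1/\tau)-\frac d2\Big). \tag{12}$$

Suppose $d\ge8C_1$, and take $\tau=e^{-d/(4C_1)}\le e^{-2}$. Since $\log(e+1/\tau)\le2+\log(1/\tau)$, the last term of (12) is nonpositive. Thus

$$\Gamma_\mu(K)\le(1+2\tau)\big(d+4e^{-d/12}\big)\le d+Ce^{-cd}.$$

For $d<8C_1$, taking $\tau=1/2$ in (12) bounds $\Gamma_\mu(K)$ by a universal constant. Enlarging $C$ covers these dimensions. $\square$

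**Remark 2.** Surface area is often defined as the outer Minkowski content, as in [BGHT26]. If $K_t$ denotes the $t$-neighborhood of $K$, the coarea formula gives $\mu(K_\epsilon\setminus K)=\int_0^\epsilon\Gamma_\mu(K_t)\,dt$. So the upper bound holds for that definition as well. The two definitions agree on the lower bound example.

**Conclusion.** Under any log-concave distribution, the surface area of a convex set is controlled by the one-dimensional tails beyond its tangent hyperplanes. We leave open whether the logarithmic factors in Theorem 4 and Remark 1 are necessary.
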